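\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\scrA}{\mathscr{A}}
\newcommand{\scrB}{\mathscr{B}}
\newcommand{\scrS}{\mathscr{S}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\NN}{\mathcal{N}\!\mathcal{N}}
\newcommand{\cl}[2]{\overline{\NN}_{\varrho}\{#1,\,#2\}}
\newcommand{\ReLU}{\ensuremath{\mathtt{ReLU}}}
\newcommand{\act}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\rH}{\varrho_{\mathrm H}}
\newcommand{\rC}{\varrho_{\mathrm C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mycase}[2]{\par\medskip\noindent\textbf{Case #1:} #2\par\smallskip}
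\newcommand{\mystep}[2]{\par\medskip\noindent\textbf{Step #1:} #2\par\smallskip}

\title{Deep Network Approximation: Optimal Width and Depth Factors for Replacing ReLU}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the cost of replacing \ReLU\ by another activation function $\varrho$. Zhang, Lu, and Zhao showed that, for $\varrho$ in a large set $\scrA$, a \ReLU\ network of width $N$ and depth $L$ is a uniform limit on bounded sets of $\varrho$-activated networks of width $3N$ and depth $2L$. They asked whether the factors $(3,2)$ are optimal. At the same depth, we reduce the width to $2N+1$ for every $\varrho\in\scrA$ that is continuous or has a jump, and to $2N$ for all the usual examples, including \act{Sigmoid} and \act{Tanh}. We then prove that neither of the factors $(2,2)$ can be lowered on this set. For an explicit activation function in it and every fixed $L$, depth $2L$ requires width $(2-o(1))N$, while depth $2L-1$ requires width $\exp(\Omega(N^{1/(L-1)}))$ if $L\ge2$ and is impossible if $L=1$. The depth bound also holds for a continuous activation function. No restriction is placed on the weights.
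\end{abstract}

\section{Introduction}
\label{sec:intro}

Much of the approximation theory of deep neural networks is written for the activation function $\ReLU(x)=\max\{0,x\}$, although many others are in use. An economical way to transfer this theory to another activation function $\varrho$ is to approximate each \ReLU\ network by $\varrho$-activated networks whose size does not depend on the accuracy. The loss in the transfer is then described by two numbers, the factors by which the width and the depth grow.

\citet{ZLZ} proved such a theorem, with (width,\,depth) scaling factors $(3,2)$, for a set $\scrA$ containing most activation functions met in practice. They obtained depth factor $1$ for functions with a kink and for smoothed versions of \ReLU. For S-shaped functions such as \act{Sigmoid} and \act{Tanh} their factors stayed at $(3,2)$. They proved no matching lower bound and left the optimality of the factors open.

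We improve the factors to $(2,2)$ and prove matching lower bounds at every depth $L$. The improvement covers all of $\scrA$ except for certain functions that are discontinuous without having any jump.

\subsection{Definition of Activation Function Sets}

We first recall the sets of \citet{ZLZ}. Let $\scrS$ consist of the bounded functions $\R\to\R$ whose limits at $-\infty$ and $+\infty$ exist and differ.
\begin{itemize}
\item $\varrho\in\scrA_{1,k}$ if $\varrho$ is $C^k$ near some point at which $\varrho^{(k)}$ has two finite and distinct one-sided derivatives.
\item $\varrho\in\scrA_2$ if $\varrho(x)=(x+b_0)h(x)+b_1$ with $h\in\scrS$ and $b_0,b_1\in\R$.
\item $\varrho\in\scrA_3$ if $\varrho\in\scrS$ and $\varrho''(x_0)\ne0$ for some $x_0$.
\end{itemize}
Their set is $\scrA=\scrA_{1,0}\cup\scrA_{1,1}\cup\scrA_2\cup\scrA_3$.

We say that $\varrho$ \emph{has a jump} if at some point its two one-sided limits exist and differ. Define
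\[
\scrA_4=\big\{\varrho\in\scrS:\ \varrho'(x_1)\neq0\text{ for some }x_1,\text{ and $\varrho$ is continuous or has a jump}\big\}
\]
and
\[
\scrB=\scrA_{1,0}\cup\scrA_{1,1}\cup\scrA_2\cup\scrA_4 .
\]
No second derivative is required in $\scrA_4$. Every continuous member of $\scrA$ lies in $\scrB$, and so does every monotone member.

The width of a fully connected feed-forward network is the size of its largest hidden layer, and its depth is its number of hidden layers. We write $\NN_\varrho\{N,L;\,\R^d\to\R^{d'}\}$ for the set of maps
\[
\calL_\ell\circ\varrho\circ\calL_{\ell-1}\circ\cdots\circ\varrho\circ\calL_0:\R^d\to\R^{d'},\qquad \ell\le L,
\]
where the $\calL_i$ are affine, $\varrho$ acts entrywise, and all hidden dimensions are at most $N$.

\subsection{Main Results}

\begin{theorem}
\label{thm:main}
Let $\varrho\in\scrB$ and $\phi_{\ReLU}\in\NN_{\ReLU}\{N,L;\,\R^d\to\R^{d'}\}$, where $N,L,d,d'\in\N^+$. For all $\eps>0$ and $A>0$ there is $\phi_\varrho\in\NN_\varrho\{2N+1,\,2L;\,\R^d\to\R^{d'}\}$ with
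\[
\sup_{x\in[-A,A]^d}\|\phi_\varrho(x)-\phi_{\ReLU}(x)\|_\infty<\eps .
\]
Width $2N$ suffices if $\varrho\in\scrA_{1,0}\cup\scrA_2\cup\scrA_4$ or if $N$ is even.
\end{theorem}

In particular, width $2N$ and depth $2L$ suffice for \act{Sigmoid} and \act{Tanh}. The corollaries of \citet{ZLZ} improve accordingly. For instance, a continuous piecewise linear function with $q$ pieces is a \ReLU\ network of width $\lceil3q/2\rceil q$ and depth $2\lceil\log_2q\rceil+1$ \citep[Theorem~1]{CGR}, which gives the following.

\begin{corollary}
Let $\varrho\in\scrB$. On any bounded set, a continuous piecewise linear function $\R^d\to\R$ with $q$ pieces is a uniform limit of $\varrho$-activated networks of width $2\lceil3q/2\rceil q+1$ and depth $4\lceil\log_2q\rceil+2$.
\end{corollary}

To discuss optimality, let $\calW_\varrho(N,L;D)$ be the least $W$ such that every \ReLU\ network of width $N$ and depth $L$, with any input and output dimensions, is on every cube a uniform limit of $\varrho$-activated networks of width $W$ and depth $D$. It is $\infty$ if there is no such $W$. Consider
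\[
\rH(t)=\mathbf 1_{\{t>0\}}+\frac1{1+t^2}
\qquad\text{and}\qquad
\rC(t)=\mathrm{Cantor}(t)+\frac1{1+t^2},
\]
where $\mathrm{Cantor}$ is the Cantor function, extended by $0$ on $(-\infty,0)$ and by $1$ on $(1,\infty)$. Both functions lie in $\scrA_3\cap\scrA_4$, as one sees by differentiating at $t=2$, and $\rC$ is continuous. Our second theorem says that none of the $2L$ layers can be saved at polynomial width.

\begin{theorem}
\label{thm:depth}
Let $\varrho\in\{\rH,\rC\}$ and $N\in\N^+$. Then $\calW_\varrho(N,1;1)=\infty$, and for every $L\ge2$,
\[
\log_2\calW_\varrho(N,L;2L-1)\ \ge\ \frac{N^{1/(L-1)}-5}{2L-2}-1 .
\]
\end{theorem}

Our third theorem says that the width factor at depth $2L$ is exactly $2$.

\begin{theorem}
\label{thm:width}
Let $\varrho=\rH$. Then $\calW_\varrho(N,1;2)=2N$ for every $N\in\N^+$, and for every $L\ge2$,
\[
\lim_{N\to\infty}\frac{\calW_\varrho(N,L;2L)}{N}=2 .
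\]
\end{theorem}

Thus no theorem valid on all of $\scrA$, or on all of $\scrB$, can have depth $\beta L+O(1)$ with $\beta<2$, even if for each $L$ the width may be an arbitrary polynomial in $N$. With depth $2L$, no such theorem can have width $\alpha N+o(N)$ with $\alpha<2$, for any value of $L$. This is the sense in which $(2,2)$ is optimal.

Section~\ref{sec:discussion} contains two more theorems, related work, and the questions that remain open. Section~\ref{sec:proofs} derives all theorems from four propositions, which are proved in Sections~\ref{sec:batch}--\ref{sec:marked}.

\section{Further Discussions}
\label{sec:discussion}

\subsection{Additional Results}

A width factor below $2$ becomes possible once more depth is allowed. The second bound in the next theorem applies to all of $\scrA$, and its case $k=1$ is the main theorem of \citet{ZLZ}.

\begin{theorem}
\label{thm:tradeoff}
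For all $N,L,k\in\N^+$,
\[
\calW_\varrho(N,L;2kL)\le
\begin{cases}
N+\lceil N/k\rceil+1&\text{if }\varrho\in\scrB,\\
N+2\lceil N/k\rceil&\text{if }\varrho\in\scrA.
\end{cases}
\]
\end{theorem}

Some bounded activation functions need no extra width at depth $2L$.

\begin{theorem}
\label{thm:tail}
Suppose that, for some $a,b\in\R$, the function $g=a\varrho+b$ satisfies
\begin{equation}
\label{eq:tail}
\lim_{t\to\infty}t\,g(t)=1\qquad\text{and}\qquad\inf_{t\le T}g(t)>0\quad\text{for every }T\in\R.
\end{equation}
Then $\calW_\varrho(N,L;2L)\le N$ for all $N,L\in\N^+$.
\end{theorem}

Table~\ref{tab:summary} collects the results.

\begin{table}[ht]
\centering
\caption{(Width,\,depth) scaling factors. The first row ignores one additional neuron per layer.}
\label{tab:summary}
\smallskip
\begin{tabular}{lccl}
\toprule
$\varrho$ & \citet{ZLZ} & this paper & \\
\midrule
all of $\scrA\cap\scrB$ & $(3,2)$ & $(2,2)$ & Theorem~\ref{thm:main}\\
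\act{Sigmoid}, \act{Tanh}, \act{dSiLU}, \act{SRS} & $(3,2)$ & $(2,2)$ & Theorem~\ref{thm:main}\\
\act{Arctan} & $(3,2)$ & $(1,2)$ & Theorem~\ref{thm:tail}\\
$\rH$, $\rC$ & no lower bound & depth factor $\ge2$ & Theorem~\ref{thm:depth}\\
$\rH$, at depth $2L$ & no lower bound & width factor $\ge2$ & Theorem~\ref{thm:width}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

Fixed-size approximations of \ReLU\ by \act{Sigmoid} networks with two hidden layers were given by \citet{Zeng}, with at most $27$ parameters, and by \citet{Langer}, with width four. The closest work is that of \citet{ZLZ}, who reach width three on all of $\scrA_3$ by multiplying approximations of $x$ and $\mathbf 1_{\{x>0\}}$. We use their constructions for $\scrA_{1,k}$, $\scrA_2$, and $\scrA_3$, and their principle of substituting a small network for each neuron. Our construction for $\scrA_4$ avoids the multiplication by switching neurons off with a large control input. That device is familiar from \citet{SS} for the saturated linear activation function. The additional point here is to control the error while the switch is in transition. Passing values through nearly linear neurons, as in Theorem~\ref{thm:tradeoff}, follows the register model of \citet{KL}.

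Sets of networks of fixed size are usually not closed \citep{PRV}, so lower bounds for exact representation do not settle our problem. A restriction on the width is also unavoidable in Theorem~\ref{thm:depth} when $L\ge3$. Indeed, \citet{Brunck} show that every continuous piecewise linear function is a \ReLU\ network with two hidden layers, and so depth four always suffices at some width.

The plan of our lower bounds, which is to restrict a tree-shaped target so that the lowest layers of its competitor simplify, goes back to \citet{Sipser} and \citet{Hastad}. \citet{SafranB} proves an exponential separation between adjacent depths of \ReLU\ networks. \citet{SafranA} applies Tur\'an's theorem to a graph defined by the first hidden layer, and we use that idea in the proof of Theorem~\ref{thm:width}. In those two papers the competing network is itself a \ReLU\ network. Here a simplified layer is a rational map, its coefficients may diverge, and two layers must be removed for each layer of the target.

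\subsection{Common Activation Functions and Remaining Questions}

The seventeen activation functions listed by \citet{ZLZ}, with parameters for which they belong to $\scrA$, all admit width $2N$ and depth $2L$. The functions \ReLU\ and \act{LeakyReLU} lie in $\scrA_{1,0}$. The functions \act{ELU}, \act{CELU}, \act{SELU}, \act{Softplus}, \act{GELU}, \act{SiLU}, \act{Swish}, and \act{Mish} lie in $\scrA_2$, and for them the better factors $(1,1)$ were already known. The functions \act{Sigmoid}, \act{Tanh}, \act{Arctan}, \act{Softsign}, \act{dSiLU}, and \act{SRS} lie in $\scrA_4$. For $\ReLU^2$, a difference quotient approximates \ReLU\ with two neurons. Condition~\eqref{eq:tail} holds for \act{Arctan} with $g(t)=\pi/2-\arctan t$, and for \act{Softsign} with $g(t)=1-t/(1+|t|)$.

Our lower bounds concern theorems that cover a whole set of activation functions. We do not prove them for \act{Sigmoid} or \act{Tanh} individually, and we do not prove Theorem~\ref{thm:width} for a continuous activation function. We also do not know whether Theorem~\ref{thm:main} extends to $\scrA\setminus\scrB$, whose members are discontinuous and have no jump.

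\section{Proofs of Theorems in Sections~\ref{sec:intro} and \ref{sec:discussion}}
\label{sec:proofs}

\subsection{Notations}
\label{sec:notation}

\begin{itemize}
\item $\cl WD$ is the set of continuous maps between Euclidean spaces that are, on every cube, uniform limits of $\varrho$-activated networks of width $W$ and depth $D$.

\item A \emph{rational map of degree at most $\Delta$} is a map $(P_1/Q,\dots,P_k/Q)$, where $P_1,\dots,P_k,Q$ are real polynomials of total degree at most $\Delta$ and $Q$ has no real zero.

\item A \emph{$(W,D,\Delta)$-network} is a scalar function $\calL_D\circ\varrho\circ\cdots\circ\calL_1\circ\varrho\circ z$ with exactly $D$ hidden layers of $W$ neurons, where the $\calL_i$ are affine and $z$ is a rational map of degree at most $\Delta$. A function is \emph{$(W,D,\Delta)$-approximable} if, on some neighborhood of the origin, it is a pointwise limit of a sequence of such networks. This property is preserved when some variables are set to zero.

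\item For $f:\R^e\to\R$ and $\mu\in\N^+$, define a function of $(u,x)\in\R^e\times\R^{e\times\mu}$ by
\[
f^{[\mu]}(u,x)=f\Big(u_1-\sum_{j=1}^\mu\ReLU(x_{1j}),\ \dots,\ u_e-\sum_{j=1}^\mu\ReLU(x_{ej})\Big).
\]
Put $F_{1,\mu}=\ReLU$ and $F_{L+1,\mu}=(F_{L,\mu})^{[\mu]}$. Then $F_{L,\mu}$ has $(\mu+1)^{L-1}$ variables.

\item Let $\calT_{L,m}$ be the complete $m$-ary tree of height $L$, with leaves at height $0$. Give each node $v$ a variable $u_v$ and define, from the leaves upward,
\begin{equation}
\label{eq:tree}
y_v=u_v-\sum_{w\text{ child of }v}\ReLU(y_w).
\end{equation}
Let $T_{L,m}(u)$ be the value of $y_v$ at the root.

\item Let $(\phi_n)$ be a sequence of ordinary networks with $W$ neurons in the first hidden layer, whose inputs are the affine functions $z_{n,1},\dots,z_{n,W}$. We may assume that no $z_{n,k}$ is identically zero, since it could be replaced by $1$ after changing the next bias. Along a subsequence, each $z_{n,k}$ divided by the Euclidean norm of its coefficient vector converges to a nonzero affine function $\lambda_k$. We call $\lambda_1,\dots,\lambda_W$ the \emph{limit forms}. An input coordinate $x_j$ is \emph{marked} if $\lambda_k=\pm x_j$ for some $k$.
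\end{itemize}

\subsection{Propositions for Proving Theorems in Sections~\ref{sec:intro} and \ref{sec:discussion}}

The first proposition reduces the upper bounds to the approximation of two functions of one variable.

\begin{proposition}
\label{prop:batch}
Suppose that the identity of $\R$ lies in $\cl11$ and that $\ReLU\in\cl wh$. Then, for all $N,L,k\in\N^+$,
\[
\calW_\varrho(N,L;khL)\le N+(w-1)\lceil N/k\rceil .
\]
For $k=1$ the assumption on the identity is not needed.
\end{proposition}

Theorems~1, 7, and 8 of \citet{ZLZ}, with $N=L=1$, state that
\begin{equation}
\label{eq:known}
\ReLU\in
\begin{cases}
\cl21&\text{if }\varrho\in\scrA_{1,0}\cup\scrA_2,\\
\cl31&\text{if }\varrho\in\scrA_{1,1},\\
\cl32&\text{if }\varrho\in\scrA.
\end{cases}
\end{equation}
We add the following.

\begin{proposition}
\label{prop:gadget}
\leavevmode
\begin{enumerate}
\item[(i)] If $\varrho\in\scrA\cup\scrB$, then the identity of $\R$ lies in $\cl11$.
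\item[(ii)] If $\varrho\in\scrA_4$, then $\ReLU\in\cl22$.
\item[(iii)] Under the assumption of Theorem~\ref{thm:tail}, $\ReLU\in\cl12$.
\end{enumerate}
\end{proposition}

The next proposition is the core of both lower bounds. Its proof shows that each application of $f\mapsto f^{[\mu]}$ uses up two hidden layers.

\begin{proposition}
\label{prop:depth}
Let $\varrho\in\{\rH,\rC\}$ and $W,\Delta\in\N^+$. Then \ReLU\ is not $(W,1,\Delta)$-approximable. If $L\ge2$ and
\[
2^\mu>5(2W)^{2L-2}\Delta ,
\]
then neither $F_{L,\mu}$ nor $T_{L,(L-1)\mu+1}$ is $(W,2L-1,\Delta)$-approximable.
\end{proposition}

The last proposition says that a neuron which detects the sign of a coordinate cannot also transmit its value.

\begin{proposition}
\label{prop:marked}
Let $(\phi_n)$ be $\rH$-activated networks on $\R^d$ of width $W$ and bounded depth, with limit forms as above. Let $J$ be a set of indices of marked coordinates. Suppose that for each $j\in J$ some output of $\phi_n$ converges to $\ReLU(x_j)$ uniformly on $[-1,1]^d$. Then $W\ge2|J|$.
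\end{proposition}

\subsection{Proofs of Theorems~\ref{thm:main}, \ref{thm:tradeoff}, and \ref{thm:tail} Based on Propositions}

\begin{proof}[Proof of Theorems~\ref{thm:main} and \ref{thm:tradeoff}]
By Proposition~\ref{prop:gadget}(i), Proposition~\ref{prop:batch} applies to every $\varrho\in\scrA\cup\scrB$. If $\varrho\in\scrA_{1,0}\cup\scrA_2\cup\scrA_4$, then $\ReLU\in\cl22$ by \eqref{eq:known} and Proposition~\ref{prop:gadget}(ii). Hence
\[
\calW_\varrho(N,L;2kL)\le N+\lceil N/k\rceil .
\]
If $\varrho\in\scrA_{1,1}$, we take $(w,h)=(3,1)$ and use $2k$ in place of $k$. This gives
\[
\calW_\varrho(N,L;2kL)\le N+2\lceil N/(2k)\rceil\le N+\lceil N/k\rceil+1 .
\]
These are the bounds of Theorem~\ref{thm:tradeoff} for $\scrB$. For $k=1$ they give Theorem~\ref{thm:main}, since $N+2\lceil N/2\rceil=2N$ when $N$ is even. The bound for $\scrA$ follows by taking $(w,h)=(3,2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
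Combine Proposition~\ref{prop:gadget}(iii) with the case $k=1$ of Proposition~\ref{prop:batch}.
\end{proof}

\subsection{Proofs of Theorems~\ref{thm:depth} and \ref{thm:width} Based on Propositions}
\label{sec:lower}

For $\varrho\in\{\rH,\rC\}$ write $\varrho=c+r$ with $r(t)=1/(1+t^2)$. We use two observations here and in later sections.

\emph{Padding.} If scalar networks of depth at most $D$ converge uniformly on a cube to a continuous function, we may assume that they have exactly $D$ hidden layers. To arrange this, append the approximations of the identity from Proposition~\ref{prop:gadget}(i), which leaves the first layer unchanged. Narrow layers can be filled with unused neurons.

\emph{Absorption.} Consider a $(W,D,\Delta)$-network with first inputs $z_k=P_k/Q$. If every $c\circ z_k$ is constant on a set $B$, then on $B$ the network agrees with a $(W,D-1,2W\Delta)$-network, which for $D=1$ means a rational function. Indeed, $r(z_k)=Q^2/(Q^2+P_k^2)$, and all affine combinations of these functions have the common denominator $\prod_{k=1}^W(Q^2+P_k^2)$.

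In particular, let $\varrho=\rH$ and suppose that no limit form of a sequence of ordinary networks vanishes at a point $p$. For large $n$, every $z_{n,k}$ then has constant sign on a fixed ball around $p$. On that ball the first layer can be absorbed, with resulting degree at most $2W$.

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
The case $L=1$ follows from the first assertion of Proposition~\ref{prop:depth}. Let $L\ge2$ and $\mu=\lfloor N^{1/(L-1)}\rfloor-1$. The bound is trivial if $\mu=0$, so assume $\mu\ge1$.

On the cube $[-1,1]^{(\mu+1)^{L-1}}$, the function $F_{L,\mu}$ agrees with a \ReLU\ network of depth $L$ and width $(\mu+1)^{L-1}\le N$. To see this, implement each operation $f\mapsto f^{[\mu]}$ by one layer with the neurons $\ReLU(x_{ij})$ and $\ReLU(u_i+C)=u_i+C$, where $C$ is large. If $W=\calW_\varrho(N,L;2L-1)$ is finite, then $F_{L,\mu}$ is therefore $(W,2L-1,1)$-approximable. Proposition~\ref{prop:depth} gives
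\[
(2W)^{2L-2}\ge2^\mu/5\ge2^{N^{1/(L-1)}-5}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Put $W=\calW_\varrho(N,L;2L)$. Theorem~\ref{thm:main} gives $W\le2N$.

Let $L=1$. Take networks of width $W$ and depth $2$ that converge uniformly on $[-1,1]^N$ to $(\ReLU(x_j))_{j\le N}$, and pass to limit forms. If $x_j$ is not marked, no limit form vanishes identically on $\{x_j=0\}$. Choose a point of that hyperplane in $(-1,1)^N$ at which none of them vanishes. Absorbing the first layer there and varying only $x_j$ shows that \ReLU\ is $(W,1,2W)$-approximable, contrary to Proposition~\ref{prop:depth}. So every coordinate is marked, and Proposition~\ref{prop:marked} gives $W\ge2N$.

Now fix $L\ge2$. Let $m$ be maximal with $1+m+\dots+m^L\le N$, and put $\calT=\calT_{L,m}$ and $\nu=m^L$. Then $\nu/N\to1$, so it suffices to prove $W\ge(2-o(1))\nu$. We may assume $W\le2\nu$. Let $\mu$ be the least integer with $2^\mu>5(4\nu)^{2L-1}$, and put $q=(L-1)\mu+1$. Then $q=O(\log m)$, and we take $N$ so large that $2\nu<2^{m-q}$.

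Our target is
\[
\Phi(u)=\big(T_{L,m}(u),\ (\ReLU(u_v))_{v\text{ leaf}}\big).
\]
On $[-1,1]^{\calT}$ it is a \ReLU\ network of width $|\calT|\le N$ and depth $L$. Its hidden layer $\ell$ holds $\ReLU(y_v)$ for the nodes of height less than $\ell$, and $u_v+1$ for the other nodes. Take $\varrho$-activated networks of width $W$ and depth $2L$ converging uniformly to $\Phi$ on this cube, and pass to limit forms. Let $\theta\nu$ be the number of unmarked leaves. We claim that
\begin{equation}
\label{eq:theta}
\theta^2\le5Lq/m .
\end{equation}
Given the claim, Proposition~\ref{prop:marked} yields $W\ge2(1-\theta)\nu=(2-o(1))\nu$. Suppose that \eqref{eq:theta} fails.

\mystep{1}{Choose a subtree.}
Consider the limit forms that are linear combinations of unmarked leaf variables. Each involves at least two variables, since otherwise it would mark one. For each such form, join two of its variables by an edge. This gives a graph with $\theta\nu$ vertices and at most $2\nu$ edges. By Tur\'an's theorem, a graph with $a$ vertices and $b$ edges has an independent set of size at least $a^2/(a+2b)$. So there is an independent set $X$ with
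\[
|X|\ge\theta^2\nu/5>(Lq/m)\,\nu .
\]
No limit form is a linear combination of the variables in $X$.

Call a leaf good if it lies in $X$, and an inner node good if it has at least $q$ good children. By induction on $h$, a node of height $h$ that is not good has at most a fraction $hq/m$ of its leaves in $X$. Hence the root is good. Thus $\calT$ contains a copy $S$ of $\calT_{L,q}$ with the same root and with all leaves in $X$.

\mystep{2}{Choose a point at which no limit form vanishes.}
For $v\in S$ let $C(v)$ be the set of its children outside $S$. By \eqref{eq:tree}, the map $(u_w)_{w\notin S}\mapsto(y_w)_{w\notin S}$ is a positively homogeneous homeomorphism. For $s\in\{0,1\}^{\calT\setminus S}$, the conditions that $y_w>0$ if $s_w=1$ and $y_w<0$ if $s_w=0$ therefore define a nonempty open cone in these variables. On it, $y_w$ equals a linear form $y_w^s$, namely $u_w$ plus a combination of variables strictly below $w$. Let $V_s\subseteq\R^{\calT}$ be the subspace defined by
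\[
u_v-\sum_{w\in C(v)}s_wy_w^s=0\qquad(v\in S),
\]
and let $Z_s$ be the part of $V_s$ lying over the cone. Then $Z_s$ is a nonempty relatively open cone in $V_s$.

Suppose that a limit form $\lambda$ vanishes on $V_s$. It has no constant term, say $\lambda=\sum_{w\in\calT}a_wu_w$, and necessarily
\[
\lambda=\sum_{v\in S}a_v\Big(u_v-\sum_{w\in C(v)}s_wy_w^s\Big).
\]
By Step~1, $a_v\ne0$ for some inner node $v\in S$. Comparing the coefficients of $u_w$ gives $s_w=-a_w/a_v$ for all $m-q$ nodes $w\in C(v)$. Thus each limit form vanishes on $V_s$ for at most a fraction $2^{-(m-q)}$ of all $s$. Since $W<2^{m-q}$, there is an $s$ for which no limit form vanishes identically on $V_s$. Choose $p\in Z_s\cap(-1,1)^{\calT}$ at which none of them vanishes.

\mystep{3}{Remove the first layer.}
For $v\in S$ we have $p_v=\sum_{w\in C(v)}\ReLU(y_w(p))$. So \eqref{eq:tree} gives $T_{L,m}(p+\xi)=T_{L,q}(\xi)$ for every $\xi$ supported on $S$. Keep only the first output of the networks, pad it, and absorb the first layer near $p$. This shows that $T_{L,q}$ is $(W,2L-1,2W)$-approximable. Since $2^\mu>5(2W)^{2L-2}\cdot2W$, this contradicts Proposition~\ref{prop:depth} and proves \eqref{eq:theta}.
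\end{proof}

\section{Proof of Proposition~\ref{prop:batch}}
\label{sec:batch}

\begin{proof}
If $f\in\cl WD$ and $g\in\cl W{D'}$ have matching dimensions, then $g\circ f\in\cl W{D+D'}$. Indeed, let $f_n\to f$ uniformly on a cube $K$, and let $g_n\to g$ uniformly on a cube containing the unit neighborhood of $f(K)$. Since $g$ is uniformly continuous there, $g_n\circ f_n\to g\circ f$ uniformly on $K$. The two affine maps at the junction merge into one.

It is thus enough to show that the entrywise \ReLU\ on $\R^N$ lies in $\cl{W}{kh}$, where $W=N+(w-1)\lceil N/k\rceil$. For $k=1$, run $N$ copies of one approximation of \ReLU\ in parallel. In general, split the coordinates into at most $k$ blocks of size at most $\lceil N/k\rceil$. The map that applies \ReLU\ to one block and fixes all other coordinates lies in $\cl Wh$. For this, use $w$ neurons per layer for each coordinate in the block, and a chain of single neurons of the same length, approximating the identity, for each other coordinate. Composing these maps finishes the proof.
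\end{proof}

\section{Proof of Proposition~\ref{prop:gadget}}
\label{sec:gadget}

Fix $M>0$. All approximations in this section are uniform for $x\in[-M,M]$.

\begin{proof}[Proof of (i)]
A function in $\scrA_{1,0}\cup\scrA_{1,1}\cup\scrA_3\cup\scrA_4$ has a nonzero one-sided derivative $a$ at some point $x_1$, say from the side $\sigma\in\{-1,1\}$. Then
\[
\frac{\varrho(x_1+\sigma\delta(x+M))-\varrho(x_1)}{\sigma\delta a}-M\to x\qquad\text{as }\delta\to0^+ .
\]
If $\varrho\in\scrA_2$, then $\varrho(t)/t$ has a nonzero limit $a$ as $t\to\sigma\infty$ for some sign $\sigma$. In that case $\varrho(\sigma K(x+2M))/(\sigma Ka)-2M\to x$ as $K\to\infty$.
\end{proof}

\begin{proof}[Proof of (ii)]
Replacing $\varrho(t)$ by $(\varrho(x_1+t)-\varrho(x_1))/\varrho'(x_1)$ changes neither the set of networks nor membership in $\scrA_4$. So assume $\varrho(0)=0$ and $\varrho'(0)=1$. Let $a_\pm$ be the limits of $\varrho$ at $\pm\infty$, and let $\eps\in(0,1)$. Choose first $\delta>0$ and then $R>0$ such that
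\begin{align*}
|\varrho(t)-t|&\le\eps\delta\qquad\text{for }|t|\le(M+2)\delta,\\
|\varrho(t)-a_-|&\le\eps\delta\qquad\text{for }t\le-R+(M+2)\delta .
\end{align*}
Put $v(x)=\varrho(\delta x)$. Then $v(0)=0$, $|v(x)-\delta x|\le\eps\delta$, and $|v(x)|\le(M+1)\delta$. For a one-neuron network $g$ to be chosen, define
\[
\phi(x)=\frac{\varrho\big(g(x)+v(x)\big)-\varrho\big(g(x)\big)}{\delta}.
\]
This network has width $2$ and depth $2$. By the choice of $\delta$ and $R$,
\begin{equation}
\label{eq:switch}
|g(x)|\le\delta\ \Longrightarrow\ |\phi(x)-x|\le3\eps,
\qquad\quad
|g(x)+R|\le\delta\ \Longrightarrow\ |\phi(x)|\le2\eps .
\end{equation}

\mycase{1}{$\varrho$ is continuous.}
Having finite limits at $\pm\infty$, the function $\varrho$ is uniformly continuous. Since $v$ is continuous and $v(0)=0$, there is $\eta\in(0,\eps)$ with
\[
|\varrho(t+v(x))-\varrho(t)|\le\eps\delta\qquad\text{for all }t\in\R\text{ and }|x|\le\eta .
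\]
Hence $|\phi(x)-\ReLU(x)|\le2\eps$ for $|x|\le\eta$, whatever $g$ is. Now set
\[
g(x)=R\,\frac{\varrho(Kx)-a_+}{a_+-a_-}.
\]
For large $K$ we have $|g(x)|\le\delta$ when $x\ge\eta$ and $|g(x)+R|\le\delta$ when $x\le-\eta$. By \eqref{eq:switch}, $|\phi-\ReLU|\le3\eps$ on $[-M,M]$.

\mycase{2}{$\varrho$ has a jump.}
Let $b_-\neq b_+$ be the left and right limits of $\varrho$ at a point $t_0$, and set
\[
g(x)=R\,\frac{\varrho(t_0+x/K)-b_+}{b_+-b_-}.
\]
For large $K$ we have $|g|\le\delta$ on $(0,M]$ and $|g+R|\le\delta$ on $[-M,0)$. Also $\phi(0)=0$ because $v(0)=0$. Again $|\phi-\ReLU|\le3\eps$ on $[-M,M]$.
\end{proof}

\begin{proof}[Proof of (iii)]
By \eqref{eq:tail}, the function $h=1/g$ is positive, is bounded on each half-line $(-\infty,T]$, and satisfies $h(t)/t\to1$ as $t\to\infty$. Given $\eps>0$, choose $T>0$ with $|h(t)-t|\le\eps t$ for $t\ge T$. Then
\[
\Big|\frac{h(Kx)}K-\ReLU(x)\Big|\le\eps M+\frac{T+\sup_{t\le T}h(t)}K ,
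\]
so $h(Kx)/K\to\ReLU(x)$ as $K\to\infty$. Fix $K$. On $[-M,M]$ we have $g(Kx)\ge\gamma$ for some $\gamma>0$, and $R\,g(Ry)\to1/y$ as $R\to\infty$, uniformly for $y\ge\gamma$. Therefore
\[
\frac RK\,g\big(R\,g(Kx)\big)\to\frac{h(Kx)}K\qquad\text{as }R\to\infty .
\]
The left side is a $\varrho$-activated network of width $1$ and depth $2$.
\end{proof}

\section{Proof of Proposition~\ref{prop:depth}}
\label{sec:depth}

We keep the notation $\varrho=c+r$ of Section~\ref{sec:lower}. The function $f^{[\mu]}$ contains a copy of $f$ at every point where $u_i=\sum_j\ReLU(x_{ij})$ for all $i$. These points fill open parts of exponentially many subspaces. We look for one such point near which $c$ contributes only constants in the first two layers.

Two layers can be treated at once for the following reason. Where the terms $c$ of the first layer are constant, they only shift the inputs of the second layer. They do not change the level sets of those inputs, which are thus known before the subspace is chosen.

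\subsection{Lemmas for Proving Proposition~\ref{prop:depth}}

Let $E$ be the middle-thirds Cantor set. For both activation functions, $c$ is constant on every interval disjoint from $E$. Moreover,
\begin{equation}
\label{eq:porous}
\text{every interval of length $\ell\in(0,\infty)$ contains an open interval of length $\ell/18$ disjoint from $E$.}
\end{equation}
If $\ell\le6$, the interval contains some $(j3^{-k},(j+1)3^{-k})$ with integers $j$ and $k\ge0$ such that $3^{-k}\ge\ell/6$, and the open middle third of the latter misses $E$. If $\ell>6$, use a part of the interval outside $[0,1]$.

To handle diverging weights, let $(z_n)$ be scalar rational functions on $\R^d$ of degree at most $\Delta$. After passing to a subsequence, either all $z_n$ are constant or none is. In the second case, orthogonalizing the numerator against the denominator gives
\[
z_n=a_n+b_nP_n/Q_n,\qquad a_n\in\R,\quad b_n>0,
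\]
where the coefficient vectors of $P_n$ and $Q_n$ are orthonormal. Along a further subsequence, $P_n\to P$ and $Q_n\to Q$. The limits are orthonormal, so $P/Q$ is not constant, although $Q$ may have real zeros. We call $P/Q$ the \emph{shape} of the sequence. It is unchanged if we pass to a subsequence or add a constant to each $z_n$. We say that it \emph{varies} on a linear subspace $\Lambda$ if $Q$ is not identically zero on $\Lambda$ and $P/Q$ is not constant on $\Lambda\setminus\{Q=0\}$.

\begin{lemma}
\label{lem:freeze}
Suppose that $(z_n)$ consists of constants or has a shape that varies on $\Lambda$. Let $O\subseteq\Lambda$ be nonempty and relatively open. Then there are an open ball $B\subseteq\R^d$ centered in $O$ and a subsequence along which each $c\circ z_n$ is constant on $B$.
\end{lemma}

\begin{proof}
Only the second case needs proof. Take a relatively open ball in $O\setminus\{Q=0\}$. The shape is not constant on it, since a polynomial $P-\gamma Q$ vanishing there would vanish on all of $\Lambda$. So the image of this ball under $P/Q$ contains a bounded open interval $I$.

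By \eqref{eq:porous}, there are intervals $I_n\subseteq I$ of length $|I|/18$ such that $a_n+b_nI_n$ misses $E$. Along a subsequence their endpoints converge, so we may assume that all $I_n$ contain a fixed open interval $I'$. Choose $p\in O$ with $Q(p)\neq0$ and $P(p)/Q(p)\in I'$. Near $p$, the functions $P_n/Q_n$ converge uniformly to $P/Q$. For large $n$ they therefore map a fixed ball $B$ around $p$ into $I'$. Then $z_n(B)\subseteq a_n+b_nI'$, and $c$ is constant on that interval.
\end{proof}

For $s\in\{0,1\}^{e\times\mu}$ define
\[
\Lambda_s=\Big\{(u,x)\in\R^e\times\R^{e\times\mu}:\ u_i=\sum_{j=1}^\mu s_{ij}x_{ij}\text{ for }i=1,\dots,e\Big\}.
\]

\begin{lemma}
\label{lem:flat}
Given at most $K$ shapes of degree at most $\Delta$ on $\R^e\times\R^{e\times\mu}$, where $5K\Delta<2^\mu$, there is an $s$ such that all of them vary on $\Lambda_s$.
\end{lemma}

\begin{proof}
For one shape $P/Q$, we construct a nonzero polynomial $G$ of degree at most $5\Delta$ such that $P/Q$ varies on every $\Lambda_s$ containing a point where $G\ne0$. Put
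\[
A_{ij}=Q\,\partial_{x_{ij}}P-P\,\partial_{x_{ij}}Q,\qquad B_i=Q\,\partial_{u_i}P-P\,\partial_{u_i}Q .
\]
The direction $\partial_{x_{ij}}+s_{ij}\partial_{u_i}$ is tangent to $\Lambda_s$, and the derivative of $P/Q$ in this direction is $(A_{ij}+s_{ij}B_i)/Q^2$. It is thus enough to ensure that $Q\neq0$ and some $A_{ij}+s_{ij}B_i\ne0$ at the point in question.

If, for some pair $(i,j)$, neither $A_{ij}$ nor $A_{ij}+B_i$ is the zero polynomial, take $G=QA_{ij}(A_{ij}+B_i)$. Otherwise there are $t_{ij}\in\{0,1\}$ with $A_{ij}=-t_{ij}B_i$ for all $(i,j)$. Since $P/Q$ is not constant, some $B_i$ is not the zero polynomial. For this $i$ take
\[
G=QB_i\Big(u_i-\sum_{j=1}^\mu t_{ij}x_{ij}\Big).
\]
If $G\ne0$ at a point of $\Lambda_s$, the last factor forces $s_{ij}\ne t_{ij}$ for some $j$. At that point $A_{ij}+s_{ij}B_i=\pm B_i\ne0$, as required.

Let $H$ be the product of the polynomials $G$ for the given shapes. It is nonzero and has degree less than $2^\mu$. Fix $x$ such that $H(\cdot,x)$ is a nonzero polynomial and, for each $i$, the $2^\mu$ subset sums of $x_{i1},\dots,x_{i\mu}$ are distinct. These conditions exclude only a proper algebraic set of $x$. The points $u$ with $(u,x)\in\bigcup_s\Lambda_s$ then form a Cartesian product of $e$ sets of size $2^\mu$. By induction on the number of variables, a nonzero polynomial of degree less than $2^\mu$ cannot vanish on such a product. Hence $H\neq0$ at a point of some $\Lambda_s$.
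\end{proof}

\begin{lemma}
\label{lem:two}
Let $D\ge1$ and $2^\mu>20W^2\Delta$. If $f^{[\mu]}$ is $(W,D+2,\Delta)$-approximable, then $f$ is $(W,D,4W^2\Delta)$-approximable.
\end{lemma}

\begin{proof}
Let $(W,D+2,\Delta)$-networks $\phi_n$ converge to $f^{[\mu]}$ on an open neighborhood $U$ of the origin. Denote the inputs of the first hidden layer by $z_{n,k}$. Those of the second have the form
\begin{equation}
\label{eq:second}
\widetilde z_{n,k}+\sum_{l=1}^Ww_{n,kl}\,c(z_{n,l}),
\qquad\text{where}\qquad
\widetilde z_{n,k}=\beta_{n,k}+\sum_{l=1}^Ww_{n,kl}\,r(z_{n,l}).
\end{equation}
Both $z_{n,k}$ and $\widetilde z_{n,k}$ are rational of degree at most $2W\Delta$ on the whole space. Pass to a subsequence such that each of these $2W$ sequences consists of constants or has a shape. Since $5\cdot2W\cdot2W\Delta<2^\mu$, Lemma~\ref{lem:flat} gives an $s$ such that all the shapes vary on $\Lambda_s$. The set
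\[
O=\big\{(u,x)\in\Lambda_s\cap U:\ x_{ij}>0\text{ if }s_{ij}=1,\ \ x_{ij}<0\text{ if }s_{ij}=0\big\}
\]
is nonempty and relatively open in $\Lambda_s$.

Apply Lemma~\ref{lem:freeze} to $(z_{n,1}),\dots,(z_{n,W})$ in turn, each time intersecting $O$ with the ball obtained and passing to the subsequence. On the intersection of these balls, every $c(z_{n,l})$ is constant. There, \eqref{eq:second} equals $\widetilde z_{n,k}+\gamma_{n,k}$ for some numbers $\gamma_{n,k}$. Adding these numbers does not change the shapes, so we can apply Lemma~\ref{lem:freeze} in the same way to the $W$ sequences $(\widetilde z_{n,k}+\gamma_{n,k})$.

We end with a point $(u^*,x^*)\in O$ and a ball around it, contained in $U$, on which all terms $c$ of the first two layers are constant. By absorbing twice, $\phi_n$ agrees on this ball with a $(W,D,4W^2\Delta)$-network. The definition of $O$ gives $u_i^*=\sum_j\ReLU(x^*_{ij})$, so
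\[
f^{[\mu]}(u^*+\xi,x^*)=f(\xi)\qquad\text{for all }\xi\in\R^e .
\]
The functions $\xi\mapsto\phi_n(u^*+\xi,x^*)$ now give the required approximation near $\xi=0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:depth} Based on Lemmas~\ref{lem:freeze} and \ref{lem:two}}

\begin{proof}
Suppose that $(W,1,\Delta)$-networks $\phi_n$ converge to \ReLU\ on $(-\eta,\eta)$. Every shape in one variable varies on $\R$. Applying Lemma~\ref{lem:freeze} to each neuron on both sides of $0$, we obtain a subsequence and open intervals $I_-\subseteq(-\eta,0)$ and $I_+\subseteq(0,\eta)$ on each of which all terms $c$ are constant. Hence
\[
\phi_n=P_n/Q_n+\gamma_n^\pm\qquad\text{on }I_\pm ,
\]
where $P_n/Q_n$ is the same rational function on both intervals and has degree at most $2W\Delta$. Normalize $Q_n$ to have coefficient norm $1$, and pass to a subsequence with $Q_n\to Q\neq0$.

For polynomials of bounded degree, pointwise convergence on an interval implies convergence of the coefficients. Thus $P_n+\gamma_n^-Q_n\to0$ and $P_n+\gamma_n^+Q_n\to tQ(t)$. Subtracting gives $(\gamma_n^+-\gamma_n^-)Q_n\to tQ(t)$. The numbers $\gamma_n^+-\gamma_n^-$ are then bounded, so $tQ(t)$ is a constant multiple of $Q(t)$. This is impossible, which proves the first assertion.

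Let $L\ge2$ and $2^\mu>5(2W)^{2L-2}\Delta$. Then
\[
2^\mu>20W^2\cdot(4W^2)^j\Delta\qquad\text{for }j=0,\dots,L-2,
\]
so Lemma~\ref{lem:two} can be applied $L-1$ times in succession. If $F_{L,\mu}$ were $(W,2L-1,\Delta)$-approximable, then $F_{1,\mu}=\ReLU$ would be $(W,1,(4W^2)^{L-1}\Delta)$-approximable, contrary to the first assertion.

For the trees, let $\ell\ge2$ and $m>\mu$. Choose a copy $S$ of $\calT_{\ell-1,m-\mu}$ in $\calT_{\ell,m}$ with the same root. Every node of $S$ has at least $\mu$ children outside $S$. Keep the variables of $S$ and of $\mu$ such children for each node of $S$, and set all other variables to zero. For a child $w\notin S$ of a node of $S$, we then have $y_w=u_w$ if $w$ was kept and $y_w=0$ otherwise. By \eqref{eq:tree}, this restriction of $T_{\ell,m}$ is $(T_{\ell-1,m-\mu})^{[\mu]}$.

If $T_{L,(L-1)\mu+1}$ were $(W,2L-1,\Delta)$-approximable, then alternating such restrictions with Lemma~\ref{lem:two} would make $T_{1,1}(u,t)=u-\ReLU(t)$ a $(W,1,(4W^2)^{L-1}\Delta)$-approximable function. Setting $u=0$ and changing the sign again contradicts the first assertion.
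\end{proof}

\section{Proof of Proposition~\ref{prop:marked}}
\label{sec:marked}

The proof uses that $r$ is even. If the width is too small, there is a ray along which the network depends only on the square of the parameter.

\begin{proof}
Suppose that $W<2|J|$. Pass to a subsequence of constant depth and set the coordinates outside $J$ to zero. For each $j\in J$ select a first-layer neuron with limit form $\pm x_j$. These $|J|$ neurons are distinct. For large $n$ their inputs have a unique common zero $p_n\in\R^J$, and $p_n\to0$.

Fewer than $|J|$ other neurons remain in the first layer, so some unit vector $v_n\in\R^J$ is orthogonal to all their weight vectors. After passing to a subsequence and changing signs if necessary, $v_n$ converges to a unit vector with a positive entry $\kappa$, say in position $j$. Let $\psi_n(t)$ be the output approximating $\ReLU(x_j)$, evaluated at $p_n+tv_n$. Uniform convergence on the cube gives
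\[
\psi_n(t)\to\kappa t\qquad\text{for }0<t<1/2 .
\]

Along this ray the unselected first-layer neurons are constant. A selected neuron has input $at$ for some $a\in\R$, so for $t>0$ its output is $\mathbf 1_{\{a>0\}}+1/(1+a^2t^2)$. On $(0,1/2)$, every affine combination of first-layer outputs is therefore a quotient of even polynomials of bounded degree whose denominator has no real zero.

Now apply Lemma~\ref{lem:freeze}, with $\Lambda=\R$, to the neurons of each later layer in turn, and absorb that layer on the resulting smaller interval. Absorption keeps numerators and denominators even. We obtain an open interval $I\subseteq(0,1/2)$ and a subsequence such that $\psi_n=P_n/Q_n$ on $I$, where $P_n$ and $Q_n$ are even polynomials of degree bounded independently of $n$.

Normalize $Q_n$ and pass to a subsequence with $Q_n\to Q\ne0$. Then $P_n\to\kappa tQ(t)$ pointwise on $I$, and hence coefficientwise. A sequence of even polynomials thus converges to a nonzero odd polynomial, which is a contradiction.
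\end{proof}

\end{document}
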